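# Pseudorandom Generators from One-Way Functions, Revisited: A Nearly Quadratic Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best pseudorandom generators built from an arbitrary one-way function on $n$ bits call it $\tilde O(n^3)$ times. Most of this cost comes from repeating independent experiments until their surprise concentrates. For regular functions, whose surprise is constant, $\tilde O(n)$ calls suffice.

We show that a fluctuating surprise costs a polynomial factor. Our results concern fully black-box constructions with a uniform reduction, in which the generator calls the function on a single input length $n$. The calls may be adaptive, and one bit of stretch is enough.

- (a) Every such construction makes $\Omega(n^2/\log^5 n)$ calls. This improves the $\Omega(n/\log n)$ bound of Holenstein and Sinha (FOCS 2012).
- (b) If the output of the function is promised to have Shannon entropy at least $n-\Delta$, where $\Delta\le n/2$, then $\Omega(\Delta^2/\log^5n)$ calls are still needed.

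The proof combines an isolation argument with reverse hypercontractivity.

## 1 Introduction

The total surprise of $t$ independent $n$-bit samples can deviate from its mean by about $n\sqrt t$. A gain of one bit of Shannon entropy per sample may therefore become a gain in min-entropy only after about $n^2$ samples [HR11]. Skorski [Sko17] studied how this number depends on the *entropy deficiency*, the gap between the length of a sample and its Shannon entropy.

One motivation for these bounds is the construction of pseudorandom generators from one-way functions [HILL99, Hol06]. Each call to the function yields little pseudoentropy, and repetition makes it extractable. Bounds on repetition, however, say nothing about constructions that proceed differently.

> **(Problem)** A function $f$ on $n$ bits is one-way and satisfies $H(f(U_n))\ge n-\Delta$. How many calls to $f$ must a black-box pseudorandom generator make?

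### 1.1 Related works and our results

**Related works.** Generators from arbitrary one-way functions can be built with $\tilde O(n^3)$ calls [HRV13, VZ12, MP23]. For regular functions $\tilde O(n)$ calls suffice, even when the regularity is unknown [GKL93, MZ21].

Gennaro et al. [GGKT05] showed that stretching by $t$ bits takes $\Omega(t/\log n)$ calls. The work closest to ours is by Holenstein and Sinha [HS12], who proved that one bit of stretch takes $\Omega(n/\log n)$ calls. Their hard functions are regular, so they cannot give a polynomially larger bound.

Chen, Göös, Vadhan and Zhang [CGVZ18] proved that black-box *entropy flattening* takes $\Omega(n^2)$ queries, and presented this as a step towards lower bounds for generators. Their theorem concerns one component of the known constructions.

**Our results and techniques in a nutshell.** We reach the quadratic bound, up to logarithmic factors, for the generator itself.

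| reference | task | functions | calls |
|---|---|---|---|
| [HRV13, VZ12, MP23] | generator | arbitrary | $\tilde O(n^3)$ |
| [GKL93, MZ21] | generator | regular | $\tilde O(n)$ |
| [HS12] | generator | regular or arbitrary | $\Omega(n/\log n)$ |
| [CGVZ18] | flattening | arbitrary | $\Omega(n^2)$ |
| **this paper** | generator | arbitrary | $\Omega(n^2/\log^5 n)$ |
| **this paper** | generator | deficiency $\le\Delta\le n/2$ | $\Omega(\Delta^2/\log^5 n)$ |

*Table 1. Numbers of calls. Our bounds hold in the model of Definition 1.*

**Applications to high-entropy functions.** The bound separates regular from arbitrary one-way functions by a nearly linear factor. High Shannon entropy does not remove the separation: an entropy rate of $0.997$, or any other constant below $1$, still forces $\Omega(n^2/\log^5n)$ calls.

**Our results in detail.** The main theorem is non-asymptotic and allows any security level $2^s$.

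**Theorem 1 (Breaking generators with few calls).** *There is a constant $c>0$ such that the following holds for all large $n$. Let $s\ge\log n$ be an integer and let $\Delta\le n/2$. Let $G^f:\{0,1\}^m\to\{0,1\}^{m+1}$ make at most $q$ calls to $f:\{0,1\}^n\to\{0,1\}^n$, where*
$$1\le q\le \frac{c\,\Delta^2}{s^2\log^3 n}.$$
*Then there is a distribution on pairs $(f,B)$, with $B:\{0,1\}^{m+1}\to\{0,1\}$, such that:*

- *(a) always $H(f(U_n))\ge n-\Delta$;*
- *(b) always $\Pr[B(G^f(U_m))=1]-\Pr[B(U_{m+1})=1]\ge n^{-5}$;*
- *(c) every algorithm making at most $2^s$ queries to $f$ and $B$ inverts $f(U_n)$ with probability at most $2^{-s}$, on average over $(f,B)$.*

**Corollary 1.** *A fully black-box construction in the sense of Definition 1 makes $\Omega(n^2/\log^5n)$ calls. If it need only work for functions of deficiency at most $\Delta(n)\le n/2$, it makes $\Omega(\Delta^2/\log^5n)$ calls.*

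*Remark 1 (Intuitions).* A call produces pseudoentropy only if the generator reveals an amount of information about its input that nearly matches the logarithm of the preimage size. We spread these sizes over $O(\log n)$ widely separated levels, each half as likely as the one before. If many calls were close to a match, some would typically overshoot by a whole level. The slowly decaying tail matters, since functions with substantial mass on the top level admit cheaper generators [YGLW15].

*Remark 2 (Techniques).* Our distinguisher counts the seeds that explain a string. It also counts, with a bonus, explanations that appear after planting random preimages of adaptively chosen values. The bonus makes it insensitive to planting, and hence useless for inversion. This way of proving one-wayness goes back to [Sim98, HH09, HS12].

The main work is to show that long sequences of plantings contribute almost nothing. We use a weight-shifting argument in the spirit of the isolation lemma [MVV87, Ta15], together with reverse hypercontractivity [MOS13]. An induction over increasing entropy of $f$ halves the relevant number of plantings at each step.

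### 1.2 Organization

Section 2 contains definitions and two auxiliary lemmas. Section 3 contains the proofs, and Section 4 states what remains open.

## 2 Preliminaries

Logarithms are binary, $U_k$ is uniform on $\{0,1\}^k$, and $H$ is Shannon entropy.

Write $\bot=0^n$ and $\mathcal Y=\{0,1\}^n\setminus\{\bot\}$. Inputs of $f$ are called *cells*, and elements of $\mathcal Y$ are called *names*. A function $f$ *contains* the pair $(x,y)$ if $f(x)=y$.

Let $p$ be a nonnegative vector on $\mathcal Y$ with $\eta_p:=1-\sum_yp(y)\ge0$. We write $f\sim p$ if the values $f(x)$ are independent, equal to $y$ with probability $p(y)$ and to $\bot$ with probability $\eta_p$. For a set $Y$ of names, $p(Y)$ denotes the **product** $\prod_{y\in Y}p(y)$. For a set of pairs it denotes the product over their names. An *$\alpha$-random set* contains each cell independently with probability $\alpha$.

### 2.1 Black-box constructions

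**Definition 1.** A *fully black-box construction* consists of two uniform oracle algorithms $G$ and $R$. Given a family $f=(f_n)$ of functions $f_n:\{0,1\}^n\to\{0,1\}^n$, the generator $G$ on parameter $n$ stretches its seed by at least one bit, using at most $q(n)\ge1$ calls, all to $f_n$. Whenever an oracle $B$ distinguishes $G^f$ from uniform with inverse-polynomial advantage $\epsilon$ for infinitely many $n$, the randomized algorithm $R^{f,B}$ inverts $f$ with non-negligible probability in time $\mathrm{poly}(n,1/\epsilon)$.

The restriction to one input length is also made in [HS12, Theorem 5].

### 2.2 Reverse hypercontractivity

On a finite product probability space, let $T_\delta\psi(x)$ be the mean of $\psi$ after resampling each coordinate of $x$ independently with probability $\delta$. Mossel, Oleszkiewicz and Sen [MOS13, Corollary 1.11] proved that $\|T_\delta\psi\|_v\ge\|\psi\|_u$ for positive $\psi$, whenever $v<u<1$ and $1-\delta\le\frac{1-u}{1-v}$.

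**Lemma 1.** *If $0\le\psi\le1$, $0<\delta\le\frac12$ and $\gamma>0$, then*
$$\Pr\big[T_\delta\psi<(\gamma\,\mathbb E\psi)^{2/\delta}\big]\le\gamma.$$

*Proof.* Assume $\mathbb E\psi>0$. Taking $u=-v=\delta/2$, and using continuity to allow zeros, gives $\mathbb E(T_\delta\psi)^{-\delta/2}\le1/\mathbb E\psi^{\delta/2}\le1/\mathbb E\psi$. Apply Markov's inequality. ∎

### 2.3 Concavity

**Lemma 2.** *Fix a list of sets of pairs, each with distinct cells and distinct names. Let $Z(f)$ be the number of listed sets contained in $f$. For every $\tau$, the function $p\mapsto\mathbb E_{f\sim p}\min\{Z(f),\tau\}$ is concave in each coordinate.*

*Proof.* Changing $p(y)$ moves probability between $\bot$ and $y$ in every cell. The second derivative is therefore a sum, over ordered pairs of distinct cells, of expected mixed differences for changing these cells from $\bot$ to $y$. No listed set uses $y$ twice, so the two changes increase $Z$ additively. Since $\min\{\cdot,\tau\}$ is concave, each mixed difference is at most zero. ∎

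## 3 Main Result

### 3.1 The hard functions

We may assume that $G$ always queries exactly $q$ distinct cells. Put
$$\ell=\lceil\log n\rceil,\quad b=20s,\quad \beta=2^b,\quad a=\Big\lfloor\frac{\Delta}{15\ell}\Big\rfloor,\quad J=\lceil\log(q+1)\rceil\le2\ell .$$
Then $q<n^2$, $\beta\ge n^{20}$, and
$$b^2q\ell\le c'a^2, \tag{1}$$
where $c'$ can be made arbitrarily small by the choice of $c$.

Let $\nu(h)\propto2^{-h}$ be a distribution on the *levels* $h\in\{0,\dots,6\ell\}$. For $0\le j\le J$, *world $j$* is the following distribution of vectors $p$. Independently for each name $y$,
$$p(y)=v_{j,h}:=2^{-(n-1)+a(h+2(J-j))}\quad\text{with probability}\quad\frac{(1-1/\beta)\,\nu(h)}{|\mathcal Y|\,v_{j,h}},$$
and $p(y)=0$ with the remaining probability. All nonzero weights lie between $2^{-n}$ and $2^{-n+1+2\Delta/3}\le2^{-n/2}$.

The quantity $\eta_p$ has mean $1/\beta$ and variance at most $2^{-n/2}$. Call $p$ *balanced* if $|\eta_p-1/\beta|\le1/(2\beta)$. By Chebyshev's inequality this fails with probability at most $4\beta^22^{-n/2}\le1/\beta$.

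A *transcript* $\omega=(w,y_1,\dots,y_q)$ consists of a seed and $q$ distinct names. Running $G$ on $w$ with these answers determines cells $x_1,\dots,x_q$ and an output $z(\omega)$. We call $(x_i,y_i)$ the pair at *position* $i$, and write $y_I=\{y_i:i\in I\}$. Set
$$P_p(\omega)=2^{-m}\prod_ip(y_i).$$
Let $f^{\omega-I}$ denote $f\sim p$ with the pairs of $\omega$ at positions outside $I$ written into it.

Draw $p$ from world $j$. If it is balanced, draw $f\sim p$ and run $G^f$ on a uniform seed. Let $\mu_j$ be the law of $(p,\omega,f)$, restricted to balanced $p$ and to runs whose answers are distinct names. This is a measure of total mass between $1-3q/\beta$ and $1$. It gives $(p,\omega)$ mass $\Pr[p]P_p(\omega)$, and given these, $f$ is distributed as $f^{\omega-\emptyset}$.

The names and cells of $\omega$ are called *own*, and all other names *foreign*. Since $v_{j,h}\Pr[p(y)=v_{j,h}]\propto\nu(h)$, the law of $(p,\omega)$ under $\mu_j$ is dominated by the following **product law**: $\omega$ is uniform, the levels $h_1,\dots,h_q$ of the own names are independent with law $\nu$, and the foreign weights are drawn independently as in world $j$.

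### 3.2 The distinguisher

Fix a balanced $p$ and a family $\mathcal G$ of transcripts. An *$N$-round guesser* knows $z$ and all of $f$. In round $t$ it announces a name $u_t$ and receives a fresh $p(u_t)$-random set $S_t$. It *wins* a transcript $\omega\in\mathcal G$ with output $z$ if there is a tuple $\Gamma=(c_1,\dots,c_N)$ of distinct positions such that

- $y_{c_t}=u_t$ and $x_{c_t}\in S_t$ for every $t$;
- $f$ contains all other pairs of $\omega$.

Let $\Psi_N(z,f)$ be the largest expected number of transcripts that an $N$-round guesser can win. In particular, $\Psi_0$ counts the transcripts in $\mathcal G$ with output $z$ that are contained in $f$. Put
$$\Psi=\sum_{N=0}^q\beta^N\Psi_N .$$
Given $\theta>0$, draw independent thresholds $\theta_z$ uniformly from $[3\theta/4,\theta]$. Define $B(z)=1$ if and only if $\Psi(z,f)\ge\theta_z$.

**Claim 1 (The distinguisher does not help to invert).** *For every balanced $p$ and all $\mathcal G$ and $\theta$, an algorithm making $2^s$ queries to $f\sim p$ and $B$ inverts $f(U_n)$ with probability at most $2^{-9s}$.*

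*Proof.* Fix $u$ with $p(u)>0$. Generate $f$ by drawing $f'$ with independent values conditioned to differ from $u$, and then writing $u$ on an independent $p(u)$-random set $S$.

Fix $z$ and $f'$, and consider an optimal $N$-round guesser for $f$. The transcripts it wins without using a pair $(x,u)$ of $f$ are also won against $f'$. They contribute at most $\Psi_N(z,f')$. The others are won against $f'$ by the $(N+1)$-round guesser that first announces $u$, receives $S$, and then follows the guesser for $f$. On average over $S$ they contribute at most $\Psi_{N+1}(z,f')$.

Write $v=\Psi(z,f)$ and $v'=\Psi(z,f')$. Summing over $N$, and using $\Psi_{q+1}=0$, gives
$$\mathbb E_S(v-v')_+\le v'/\beta .$$
Conversely, a transcript won against $f'$ is still won against $f$ unless $S$ meets its cells. Hence $\mathbb E_S(v'-v)_+\le qp(u)v'\le v'/\beta$.

Let $B'$ be the distinguisher for $f'$ with the same thresholds. If $v'\le2\theta$, then $\theta_z$ separates $v$ from $v'$ with probability at most $16/\beta$. If $v'>2\theta$, separation requires $v<v'/2$, which has probability at most $2/\beta$.

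Run the algorithm on $u$ with oracles $(f',B')$. This run is independent of $S$, and each new query $z$ is chosen without knowledge of $\theta_z$. So, except with probability $17\cdot2^s/\beta$, the run with $(f,B)$ is identical and its output is outside $S$.

The challenge equals $u$ with probability $|S|2^{-n}$, whose second moment is at most $2p(u)^2$. By Cauchy–Schwarz, the inversion probability is at most
$$\eta_p+\sum_up(u)\sqrt{34\cdot2^s/\beta}\le2^{-9s}.\qquad∎$$

We next express the mean of $\Psi_N$ on a uniform $z$. Fix an optimal guesser. Give it $z(\omega)$ and $f^{\omega-\Gamma}$, and add $x_{c_t}$ to its $t$-th set. Let $\mathrm{win}(\omega,\Gamma)$ be the probability that it then announces $y_{c_1},\dots,y_{c_N}$. Linearity of expectation gives
$$\mathbb E_{z,f}\Psi_N=\frac12\sum_{\omega\in\mathcal G}P_p(\omega)\sum_\Gamma\mathrm{win}(\omega,\Gamma)\le\frac{q^N}2. \tag{2}$$

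Call world $j$ *$(\Theta,\varepsilon)$-spread* if there are families $\mathcal G(p)$ with
$$\mu_j\big[\omega\notin\mathcal G(p)\ \text{ or }\ \Psi_0(z(\omega),f)\ge2^\Theta\big]\le\varepsilon .$$
This is a bound on the smooth min-entropy of the output. It implies that every set $\mathcal C$ of outputs determined by $p$, $f$ and randomness independent of the seed satisfies
$$\mu_j[z(\omega)\in\mathcal C]\le\varepsilon+2^{\Theta-m}\,\mathbb E|\mathcal C|. \tag{3}$$

Put $N_j=2^{J-j}$. The following is the inductive step.

**Proposition 1.** *Let $1\le j\le J$, and suppose that world $j-1$ is $(6bN_j,\varepsilon)$-spread. Then world $j$ has families $\mathcal G(p)$ such that $\mu_j[\omega\notin\mathcal G(p)]\le2\varepsilon+4n^{-4}$ and, for every balanced $p$,*
$$\mathbb E_{z,f}\Psi_N\le\beta^{-2N}\qquad\text{for all }N\ge N_j. \tag{4}$$

*Proof of Theorem 1.* In world $0$, let $\mathcal G(p)$ contain all transcripts. Then (4) holds because $N_0>q$.

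Suppose that we have families satisfying (4) in a world $j<J$, and let $\varepsilon_j=\mu_j[\omega\notin\mathcal G(p)]$. By (2) and (4), $\mathbb E_{z,f}\Psi\le\beta^{2N_j}$. With $\theta=\beta^{3N_j}$, the distinguisher therefore accepts a uniform string with probability at most $2/\beta$.

If $\mu_j[\Psi_0(z(\omega),f)\ge\theta]>n^{-4}$, its expected advantage is at least $n^{-4}/2$, and we stop. Otherwise world $j$ is $(6bN_{j+1},\varepsilon_j+n^{-4})$-spread. Proposition 1 then takes us to world $j+1$, with $\varepsilon_{j+1}\le2\varepsilon_j+6n^{-4}$.

If we reach world $J$, then $\varepsilon_J\le12n^{-2}$ and $N_J=1$. Thus $\mathbb E_{z,f}\Psi\le\frac12+\frac2\beta$. With $\theta=1$, a uniform string is accepted with probability at most $0.7$, and an output of $G$ with probability at least $0.9$.

In either case, drawing a balanced $p$ gives a distribution on $(f,B)$ with expected advantage at least $n^{-4}/2$. By Chernoff's bound, except with probability $2^{-n}$, every name has at most $2^{0.9\Delta}$ preimages and $\bot$ has at most $2^{n+1}/\beta$. In that case
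$$H(f(U_n))\ge(1-2/\beta)(n-0.9\Delta)\ge n-\Delta .$$
So (a) and (b) hold together with probability at least $n^{-5}$. After conditioning on them, Claim 1 bounds the inversion probability by $n^52^{-9s}\le2^{-s}$. ∎

### 3.3 Counting alternative transcripts

Sections 3.3–3.6 prove Proposition 1. We work under $\mu_j$ and write
$$\Theta=6bN_j,\qquad E_N=30b\sqrt{qN}.$$

Let $f^\circ$ be $f$ with $\bot$ written on every own cell and on every cell holding an own name. The law of $f^\circ$ does not depend on the own levels. For $K\subseteq[q]$, let $f^\circ_{-K}$ be $f^\circ$ with the own pairs at positions outside $K$ restored.

For disjoint $U,V\subseteq[q]$ and any $I\subseteq[q]$, define
$$A_{U,V}(I)=p(y_I)\sum_{(\omega',L)}p(L),$$
where the sum is subject to the following conditions:

- $\omega'$ is a transcript with output $z(\omega)$ that uses all names in $y_{I\cup V}$;
- $L$ is a set of at most $|U|$ pairs of $\omega'$ with foreign names;
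- $f^\circ_{-(I\cup U)}$ equals $\bot$ on the cells of $L$ and on the cells where $\omega'$ uses $y_I$;
- $f^\circ_{-(I\cup U)}$ contains all other pairs of $\omega'$.

Informally, this counts explanations of the output in which the preimages of $y_I$ are free to move. **It depends on the own levels only through the factor $p(y_I)$.**

**Claim 2 (Few preimages can move at once).** *Outside an event of $\mu_j$-measure $\varepsilon+\beta^{-1/2}$, every triple $(U,V,I)$ satisfies*
$$A_{U,V}(I)<\tau:=2^{\Theta+2dE_1-2a|I|},\qquad\text{where } d=|U|+|V|+|I|+1.$$

*Proof.* There are at most $(3q)^{d-1}\le\beta^{d/8}$ triples with a given $d$. For each triple and each balanced $p$, let
$$\mathcal A=\{\omega:\ \Pr\nolimits_f[A_{U,V}(I)\ge\tau]\ge\beta^{-d}\}.$$
Transcripts outside $\mathcal A$ contribute at most $\beta^{-d}$ to the failure measure for this triple. We show that transcripts in $\mathcal A$ have outputs in a small set in world $j-1$.

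*Step 1: from small probability to high probability.* For an output $z$, a set $Y$ of $|I|$ names, and any function $f$, let
$$\bar A(z,Y,f)=p(Y)\sum_{(\omega',L)} p(L).$$
Here $\omega'$ has output $z$ and uses the names $Y$, the set $L$ consists of at most $|U|$ of its other pairs, and $f$ contains the remaining pairs. Then
$$\mathbb E_{f\sim p}\sum_{z,Y}\bar A\le2^m\beta^d .$$
Under the natural coupling, also $\bar A(z(\omega),y_I,f^{\omega-I})\ge A_{U,V}(I)$.

Let $\psi_{z,Y}(f)$ indicate that $\bar A\ge\tau$, let $\delta=1/(2\sqrt q)$, and put
$$\mathcal D(f)=\{(z,Y):T_\delta\psi_{z,Y}(f)\ge2^{-dE_1}\}.$$
By Markov's inequality, $\mathbb E|\mathcal D|\le2^{m+dE_1}\beta^d/\tau$.

Let $\omega\in\mathcal A$. The noise spares the written cells of $f^{\omega-I}$ with probability at least $2^{-\sqrt q}$. Apply Lemma 1 to the other cells, with $\gamma=\beta^{-4d}$. Since $2^{-\sqrt q}\beta^{-20d\sqrt q}\ge2^{-dE_1}$, we obtain
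$$\Pr\big[(z(\omega),y_I)\notin\mathcal D(f^{\omega-I})\big]\le\beta^{-4d}. \tag{5}$$

*Step 2: changing the world.* Let $Z(z,Y,f)$ count the $\omega\in\mathcal A$ with output $z$ and $y_I=Y$ whose pairs outside $I$ are contained in $f$. Put $\tau'=\tau2^{-dE_1}\beta^{-5d}$. Keeping $p$ and $\mathcal A$ fixed, define
$$\Phi(\pi)=2^{-m}\sum_{z,\;Y\subseteq\operatorname{supp}p}\pi(Y)\;\mathbb E_{f\sim\pi}\min\{Z(z,Y,f),\ \tau'/p(Y)\}.$$
Splitting according to whether $(z,Y)\in\mathcal D(f)$, and using (5), gives $\Phi(p)\le2\beta^{-4d}$. Each summand is linear in $\pi(y)$ for $y\in Y$. By Lemma 2, $\Phi$ is therefore concave in each coordinate.

Process the names one at a time. Multiply each weight by $2^{2a}$ with probability $2^{-2a}$, and otherwise set it to zero. This turns $p$ from world $j$ into $p'$ from world $j-1$.

Let $\mathsf{ok}$ be the event that $p$ and all subsequent vectors are balanced. The total weight is a martingale, so Kolmogorov's maximal inequality gives $\Pr[\mathsf{ok}]\ge1-1/\beta$. If we stop at the first unbalanced vector, starting from a balanced one, the total weight stays below $1$. Jensen's inequality for the stopped process then gives
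$$\mathbb E[\Phi(p')\mathbf 1_{\mathsf{ok}}\mid p]\le2\beta^{-4d}. \tag{6}$$

Let $\mu^*$ give $(p,p',\omega)$ mass $\Pr[p,p']\,\mathbf 1_{\mathsf{ok}}P_{p'}(\omega)$, and let $f\sim p'$ have all pairs of $\omega$ written in. The total mass is at least $1-3q/\beta$. The law of $(p',\omega,f)$ is dominated by $\mu_{j-1}$. The law of $(p,\omega)$ is dominated by that under $\mu_j$, because $\mathbb E[P_{p'}(\omega)\mid p]=P_p(\omega)$.

*Step 3: a small set of outputs.* With functions drawn from $p'$,
$$\Phi(p')\ge\sum_{\omega\in\mathcal A}P_{p'}(\omega)\Pr\big[Z(z(\omega),y_I,f^{\omega-I})\le\tau'/p(y_I)\big].$$
The cells $x_i$, $i\in I$, of $f^{\omega-I}$ all equal $\bot$ with probability at least $(2\beta)^{-|I|}$, independently of the other cells. In that case, writing their own pairs cannot decrease $Z$. So (6) implies
$$\mu^*\big[\omega\in\mathcal A,\ Z(z(\omega),y_I,f)\le\tau'/p(y_I)\big]\le(2\beta)^{|I|}\cdot2\beta^{-4d}\le\beta^{-d}.$$

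Let $\mathcal C$ consist of those $z$ for which some $Y\subseteq\operatorname{supp}p'$ has $Z(z,Y,f)>\tau'/p(Y)$. Such $Y$ satisfy $p(Y)=2^{-2a|I|}p'(Y)$. Hence
$$\mathbb E|\mathcal C|\le2^{m-2a|I|}/\tau'\le2^{m-\Theta}\beta^{-d}.$$
Apply (3) in world $j-1$ to the union of the sets $\mathcal C$ over all triples. Passing from $\mu^*$ to $\mu_j$ costs at most $3q/\beta$. The total failure measure is at most
$$\varepsilon+3\sum_{d\ge1}\beta^{-7d/8}+3q/\beta\le\varepsilon+\beta^{-1/2}.\qquad∎$$

### 3.4 Isolation

Fix $N$ with $N_j\le N\le q$, and put
$$r=\lceil100E_N/a\rceil,\qquad\Lambda=\beta^{10r}.$$
For small $c'$, inequality (1) gives
$$\Theta\le E_N\le\frac{ra}{100},\qquad \max\{E_1,\log\Lambda\}\le\frac a{1000},\qquad N\ge200r^2\ell\ \text{ if }r\ge2. \tag{7}$$
The bound on $\Lambda$ uses $r\le1+3000bq/a$. The last bound uses $r\le200E_N/a$. In particular, $r\le N$.

When the conclusion of Claim 2 holds and $|U|+|V|\le r$, we get
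$$A_{U,V}(I)\le2^{ra/50-1.9a|I|}. \tag{8}$$

For a position $c\notin U\cup V$, write $U+c$ for $U\cup\{c\}$, and define
$$M(U,V)=\max_{|I|\le r}A_{U,V}(I),\qquad M_c(U,V)=\max_{|I|\le r,\ c\in I}A_{U,V}(I).$$
A term of $A_{U,V}(I)$ appears in $A_{U,V+c}(I)$ if it uses the name $y_c$, and in $A_{U+c,V}(I)$ otherwise. Hence
$$M(U,V)\le M(U+c,V)+M(U,V+c),\qquad M_c(U,V)\le M(U,V+c). \tag{9}$$

Let $\Omega'$ be a tuple of $r-1$ distinct positions. Call $c\notin\Omega'$ *soft* for $\Omega'$ if some split of $\Omega'$ into a prefix $V$ and a suffix $U$ satisfies
$$M_c(U,V)>2^{-a}M(U,V).$$

**Claim 3 (Soft positions are rare).** *The event that all own levels are below $6\ell$ and some $\Omega'$ has at least $80r^2\ell$ soft positions has $\mu_j$-measure at most $n^{-7}$.*

*Proof.* Use the product law. Fix $\omega$, the foreign weights, $f^\circ$ and $\Omega'$. Only the level vector $h\sim\nu^{\otimes q}$ remains random. Put $t=5r\ell$.

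Suppose that all entries of $h$ are below $6\ell$, and that $X$ is a set of $t$ soft positions. Raise their levels by one to obtain $h'$. The probability of $h'$ is $2^{-t}$ times that of $h$.

We encode $X$ given $h'$, going through the $r$ splits in order. Suppose that a still-raised position is soft for the current split at the original levels. Then the current maximum of $A_{U,V}(I)$ over $|I|\le r$ exceeds the original maximum. So the lexicographically first maximizer contains a still-raised position. Record the rank of that position in the maximizer, and lower its level again. When no still-raised position is soft for this split, record a separator and move on.

This recovers all of $X$, and the record has at most $2^{t+r}r^t$ possible values. A vector $h$ with at least $16rt=80r^2\ell$ soft positions offers at least $(16r)^t$ choices of $X$. The probability of such vectors is thus at most
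$$\frac{2^t\cdot2^{t+r}r^t}{(16r)^t}=2^{r-2t}.$$
Summing over at most $q^{r-1}$ tuples gives at most $2^{-7r\ell}\le n^{-7}$. ∎

### 3.5 The surprise of hidden answers

Draw independent $p(y_i)$-random sets $R_1,\dots,R_q$. We call $(f,R_1,\dots,R_q)$ the *background*.

Let $\Omega=(c_1,c_2,\dots)$ be a tuple of at most $r$ distinct *marked* positions. Let $f^\Omega$ be $f$ with $\bot$ written on the marked own cells. Put $u_t=y_{c_t}$ and $S_t=R_{c_t}\cup\{x_{c_t}\}$. The *$i$-th view* is
$$(z(\omega),\,f^\Omega,\,u_1,S_1,\dots,u_i,S_i).$$

For arbitrary data $(z,g,u_1,S_1,\dots,u_i,S_i)$ of this form, define
$$C_i=\sum_{(\omega',\,(c'_1,\dots,c'_\rho))}\ \prod_{t=i+1}^{\rho}p(y'_{c'_t}).$$
The sum ranges over marked transcripts with output $z$ and $i\le\rho\le r$ such that

- $g$ contains the unmarked pairs and equals $\bot$ on the marked cells;
- $y'_{c'_t}=u_t$ and $x'_{c'_t}\in S_t$ for $t\le i$.

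Let $C_i'$ be the part of $C_{i-1}$ in which the $i$-th marked name exists and equals $u_i$.

Write $\mathbb E_0$ for the expectation over $g\sim p$ and independent $p(u_t)$-random sets $S_t$. Under $\mathbb E_0$, averaging $C_i$ over $S_i$ gives $C_i'$. Expanding $C_i$ term by term shows that, for every function $\varphi\ge0$,
$$\sum_{\omega,\ i\le|\Omega|\le r}P_p(\omega)\,\eta_p^{|\Omega|}\;\mathbb E\,\varphi(i\text{-th view})=2^{-m}\sum_{z,u_1,\dots,u_i}\mathbb E_0[C_i\varphi]. \tag{10}$$
For $\varphi=1$, both sides are at most $\sum_\rho(q\eta_p)^\rho\le2$. The identity remains true when both sides are restricted to transcripts that use a given set $Y$ of names. We write $C_i^Y$ for the restricted count.

For $|\Omega|=r$, evaluate the counts on the views of $(\omega,\Omega)$, where they are all positive. Define the *surprise*
$$\mathrm{Sur}(\Omega)=\sum_{i=1}^r\log\frac{C_{i-1}}{C_i'}.$$
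Write $V_i=\{c_1,\dots,c_i\}$ and $U_i=\{c_{i+1},\dots,c_r\}$.

**Claim 4 (The two kinds of counts agree).** *Outside an event of measure $4/\beta$, inequality (8) implies the following for all $\Omega$ of length $r$:*

- *(a) $C_i'\le\Lambda M_{c_i}(U_i,V_{i-1})+2^{-ra}$ for $1\le i\le r$, and $C_r\le\Lambda M(\emptyset,V_r)+2^{-ra}$;*
- *(b) $C_i\ge M(U_i,V_i)/\Lambda$ for $0\le i\le r$, and $C_0\ge1/\Lambda$.*

*Proof.* (a) Condition on $p$, $\omega$ and $f^\circ$. Put $U=U_i$ and $V=V_{i-1}$. Consider a marked transcript $\omega'$ that may contribute to $C_i'$. Let $L$ consist of its marked pairs with foreign names, so that $|L|\le|U|$. Let $I$ consist of all $k$ such that $\omega'$ uses $y_k$, except those $k\notin U+c_i$ for which it uses the own pair $(x_k,y_k)$. Then $c_i\in I$.

The pair $(\omega',L)$ is a term of $A_{U,V}(I)$. Indeed, the only cells that are $\bot$ in $f^\Omega$ but not in $f^\circ_{-(I\cup U)}$ are the $x_k$ with $k\in V\setminus I$, and $\omega'$ uses these cells for own pairs.

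Each $k\in I$ contributes a factor at most $2\beta p(y_k)$ to the expectation. There are three cases.

- The pair is unmarked. Then a non-own cell that is $\bot$ in $f^\circ$ must hold $y_k$, which has probability at most $p(y_k)/\eta_p$.
- We have $k\in V$. Then the cell must lie in $R_k$.
- Otherwise the factor $p(y_k)$ occurs explicitly in $C_i'$.

The required events are independent, and each term of $A_{U,V}(I)$ arises from at most $\beta^r$ markings. Therefore
$$\mathbb E\,C_i'\le\beta^r\sum_{I\ni c_i}(2\beta)^{|I|}A_{U,V}(I).$$
The same argument bounds $\mathbb E\,C_r$, with $U=\emptyset$, $V=V_r$ and a sum over all $I$.

By Markov's inequality and a union bound, with failure probability $1/\beta$, none of these counts exceeds its bound by a factor greater than $\beta^{2r}$. The sets with $|I|\le r$ then contribute at most $\beta^{5r}$ times their largest $A_{U,V}(I)$. By (7) and (8), the larger sets contribute at most
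$$\beta^{3r}2^{ra/50}\sum_{k>r}(2\beta q2^{-1.9a})^k\le2^{-ra}.$$

(b) For a set $Y$ of at most $r$ names, let $D_i^Y$ be the conditional $\mathbb E_0$-expectation of $C_i^Y$, given the function with the names in $Y$ replaced by $\bot$, and given the sets $S_t$ with $u_t\notin Y$.

Apply the restricted form of (10) to the indicator of $C_i^Y<\beta^{-4r}D_i^Y$. Sum over $Y$ and $i$, and use $\eta_p^{-r}\le(2\beta)^r$. The resulting failure measure is at most
$$2(r+1)(q+1)^r(2\beta)^r\beta^{-4r}\le1/\beta .$$
Outside this event, $C_i\ge\beta^{-4r}D_i^{y_I}$ for all $\Omega$, $i$ and $|I|\le r$.

Call a term of $A_{U_i,V_i}(I)$ *blocked* if one of the cells required to be $\bot$ holds, in $f^\Omega$, an own name outside $y_I$. Given $f^\circ$, this has probability at most $2\beta q^22^{-n/2}$. There are at most $\beta^{2r}$ choices of $(\Omega,i,I)$. By Markov's inequality and (7), with failure probability $1/\beta$, at least half of every such sum is unblocked.

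In an unblocked term $(\omega',L)$, mark the pairs with names $u_1,\dots,u_i$ in this order, followed by those of $L$. Under the conditioning that defines $D_i^{y_I}$, this marked transcript is counted with probability at least $p(y_I)/2$. Each pair with a name $y\in y_I$ appears in the function, or in the relevant $S_t$, with probability at least $p(y)$, and the marked cells all remain $\bot$ with probability at least $\frac12$. The weight of the transcript is $p(L)$. Hence $D_i^{y_I}\ge A_{U_i,V_i}(I)/4$, which proves the first inequality.

Finally, applying (10) to the indicator of $C_0<1/\Lambda$ bounds the measure of that event, for all $\Omega$ together, by $2(2\beta)^r/\Lambda\le1/\beta$. ∎

**Claim 5 (Long tuples contain surprising subtuples).** *Suppose that (8) and the conclusions of Claim 4 hold, and that every $\Omega'$ has fewer than $80r^2\ell$ soft positions. Then every tuple $\Gamma$ of $N$ distinct positions has a subtuple $\Omega$ of length $r$ with $\mathrm{Sur}(\Omega)>2E_N$.*

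*Proof.* Consider any $\Omega$ with $\mathrm{Sur}(\Omega)\le2E_N\le ra/50$, and write $\sigma_i=\log(C_{i-1}/C_i')\ge0$.

Whenever $C_i'\ge2^{-ra/2}$, Claim 4 and (9) give
$$C_i'\le2\Lambda M_{c_i}(U_i,V_{i-1}),\qquad C_i\ge C_i'/\Lambda^3. \tag{11}$$
Starting from $C_0\ge1/\Lambda$, induction gives $C_i'\ge2^{-ra/50}\Lambda^{-3i}\ge2^{-ra/2}$. So (11) holds for every $i$.

If $r=1$, then (8) and (11) give $2^{-a/2}\le2\Lambda2^{a/50-1.9a}$, which is false. Thus no such $\Omega$ exists, and the claim holds.

Now let $r\ge2$, and put $\gamma_i=\log(\Lambda^3C_i/C_i')\ge0$. Telescoping, together with Claim 4, (7) and (8), gives
$$\sum_i(\sigma_i+\gamma_i)=2\,\mathrm{Sur}(\Omega)+3r\log\Lambda+\log\frac{C_r}{C_0}\le\frac{ra}{10}.$$
So at least half of the indices satisfy $\sigma_i+\gamma_i\le a/5$. For these indices, (9), Claim 4 and (11) give
$$M(U_i,V_{i-1})\le\Lambda(C_{i-1}+C_i)\le2\Lambda2^{a/5}C_i'<2^aM_{c_i}(U_i,V_{i-1}).$$
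That is, $c_i$ is soft for the tuple obtained by deleting it from $\Omega$.

Suppose that all length-$r$ subtuples of $\Gamma$ had surprise at most $2E_N$. By double counting, some subtuple of length $r-1$ would have at least
$$\frac r2\binom Nr\Big/\binom N{r-1}=\frac{N-r+1}2\ge80r^2\ell$$
soft positions, where the inequality follows from (7). This is a contradiction. ∎

### 3.6 Long guessing sequences fail

*Proof of Proposition 1.* Let $\mathcal G(p)$ consist of those $\omega$ for which, with probability at least $\frac12$ over the background, the conclusion of Claim 5 holds for all $N_j\le N\le q$. Some own level equals $6\ell$ with measure at most $q2^{-6\ell}\le n^{-4}$. Claims 2–5 and a union bound over $N$ therefore give
$$\mu_j[\omega\notin\mathcal G(p)]\le2\big(\varepsilon+\beta^{-1/2}+n^{-4}+qn^{-7}+4q/\beta\big)\le2\varepsilon+4n^{-4}.$$

It remains to prove (4). Fix a balanced $p$ and $N_j\le N\le q$.

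*Surprise limits prediction.* A *predictor* is a randomized procedure that receives $z(\omega)$ and $f^\Omega$, and announces $r$ names one at a time. After a correct $t$-th announcement it receives $S_t$. Let $Q$ be the probability, over its own coins, that all announcements are correct.

We have $C_r2^{\mathrm{Sur}}=C_0\prod_t(C_t/C_t')$. Under $\mathbb E_0$, each ratio has conditional mean at most $1$, with the convention $0/0=0$. The probabilities of the predictor's possible announcements sum to at most $1$ in each round. Thus (10) gives
$$\sum_{\omega,\ |\Omega|=r}P_p(\omega)\,\mathbb E\big[Q\,2^{\mathrm{Sur}(\Omega)}\big]\le\eta_p^{-r}\,2^{-m}\sum_z\mathbb E_0C_0\le2(2\beta)^r. \tag{12}$$

*A guesser gives a predictor.* On input $(z,g)$, a first predictor does the following.

1. It selects $r$ of the $N$ rounds uniformly at random.
2. It sets $g_0=g$ and draws independent functions $g_1,\dots,g_N\sim p$.
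3. It *moves* each cell $x$ independently with probability $1/(2q)$. This means that it picks a uniform $t\in[N]$, sets $g_t(x)=g(x)$, and resamples $g_0(x)$.
4. It runs the optimal $N$-round guesser on $(z,g_0)$. In a selected round, it announces the guesser's name and passes on the set it receives. In any other round $t$, it answers the name $u$ with $g_t^{-1}(u)$.

Let $\Omega$ be a length-$r$ subtuple of a tuple $\Gamma$ of length $N$. Consider the event that the selected rounds are those of $\Omega$, and that the moved own cells are exactly those of $\Gamma$, each moved to its own round. This event has probability at least $(8q^2)^{-N}\ge\beta^{-N}$.

Conditioned on it, and for a random background, the guesser faces exactly the experiment defining $\mathrm{win}(\omega,\Gamma)$. The success probability $Q_0$ of the first predictor therefore satisfies
$$\mathbb E\,Q_0\ge\beta^{-N}\mathrm{win}(\omega,\Gamma).$$

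*Noise makes it work on most backgrounds.* Let $\delta=\frac12\sqrt{N/q}$. The final predictor resamples each cell of its input function, and each membership bit of the sets it receives, with probability $\delta$. It runs the first predictor on the result. The $q$ own cells and the $r$ planted membership bits are all spared with probability at least $(1-\delta)^{2q}\ge2^{-2\sqrt{qN}}$. So
$$Q\ge2^{-2\sqrt{qN}}\,T_\delta Q_0,$$
where $T_\delta$ acts on the remaining independent coordinates.

Let $\mathcal B$ consist of those $\omega\in\mathcal G(p)$ that have some $\Gamma$ with $\mathrm{win}(\omega,\Gamma)\ge\beta^{-4N}$. Fix such a pair. For each length-$r$ subtuple $\Omega$ of $\Gamma$, Lemma 1 with $\gamma=\beta^{-2N}$ shows that, except with probability $\beta^{-2N}$,
$$Q\ge2^{-2\sqrt{qN}}\beta^{-14N/\delta}\ge2^{-E_N}.$$
There are at most $2^N$ subtuples, so this holds for all of them with probability at least $\frac34$.

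Since $\omega\in\mathcal G(p)$, with probability at least $\frac14$ some subtuple satisfies $Q\,2^{\mathrm{Sur}(\Omega)}\ge2^{E_N}$. Using (12), $r\le N$ and $E_N\ge30bN$, we get
$$\sum_{\omega\in\mathcal B}P_p(\omega)\le8(2\beta)^r2^{-E_N}\le\beta^{-4N}.$$
Finally, (2) gives $\mathbb E_{z,f}\Psi_N\le q^N\beta^{-4N}\le\beta^{-2N}$. ∎

### 3.7 The asymptotic bound

*Proof of Corollary 1.* The first statement follows from the second with $\Delta=n/2$. Truncate the generator so that it stretches by one bit.

Suppose that $q(n)\log^5n/\Delta(n)^2\to0$ along an infinite set of lengths. On these lengths, Theorem 1 applies with some $s(n)=\omega(\log n)$. Draw the pairs $(f_n,B_n)$ independently from its distributions. On all other lengths, take a random permutation and a constant distinguisher.

The resulting $f$ meets the entropy promise, and $B$ has advantage at least $n^{-5}$ infinitely often. On length $n$, the reduction makes polynomially many queries, and the oracles for other lengths are independent of $(f_n,B_n)$. Its expected success probability is therefore a negligible function $\xi(n)$.

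By Markov's inequality and the Borel–Cantelli lemma, almost surely its success probability exceeds $n^2\xi(n)$ for only finitely many $n$. Any such $(f,B)$ contradicts Definition 1. ∎

## 4 Conclusion

In the model of Definition 1, generators from arbitrary one-way functions need a nearly quadratic number of calls, while nearly linearly many suffice for regular functions. The bound persists at every constant Shannon entropy rate below one.

Two questions remain open. There is still a factor of about $n$ between our bound and the best constructions. Also, our argument bounds only the number of calls, so it does not decide whether the seed length $\tilde O(n^3)$ of [VZ12] is optimal.
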